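\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{mydef}{Definition}
\newtheorem{mythm}[mydef]{Theorem}
\newtheorem{mylem}[mydef]{Lemma}
\newtheorem{myexa}[mydef]{Example}
\newtheorem{mypro}[mydef]{Proposition}
\newtheorem{mycor}[mydef]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\x}{\bar{x}}
\DeclareMathOperator{\sxdeg}{sxdeg}
\DeclareMathOperator{\bw}{bw}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Pos}{Pos}

\title{A Few Terms Can Force Large Blocks in Every\\ Semidefinite Formulation of SOS Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether a polynomial in $n$ variables with Newton polytope $2P$ is a sum of squares (SOS) can be decided by a semidefinite program (SDP) with one block of order $\nu(P)$, the number of lattice points of $P$. Li and Xia showed that this block cannot be split when all monomials of degree at most $2k$ occur, and Averkov showed that no other formulation has smaller blocks in that case. We ask how many terms such a lower bound needs. Let $n\ge2$, and suppose that $P$ contains a cube of side $21n$ or that no line carries a certain fixed fraction of its lattice points. We construct a set of at most $4n+35$ exponents in $2P$ such that, for any support containing them, every exact SDP formulation of the cone of SOS polynomials on that support has a block of order at least $c_n\nu(P)$. Here $c_n>0$ depends only on $n$, and any finite number of blocks and auxiliary variables is allowed. Thus, for fixed $n\ge2$, a bounded number of terms of degree at most $2k$ can force blocks of order $\Theta(k^n)$, the order of the dense Gram matrix.
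\end{abstract}

\section{Introduction}

The SOS decomposition problem asks whether a real polynomial $f$ in $n$ variables can be written as $\sum_jq_j^2$ with polynomials $q_j$. It goes back to Hilbert and is now a basic step in polynomial optimization \cite{Las}. The Gram matrix method \cite{CLR} turns it into an SDP. If the Newton polytope of $f$ lies in $2P$, then the exponents of the $q_j$ lie in $P$ \cite{Rez}. So one matrix of order $\nu(P)=\#(P\cap\Z^n)$ suffices.

The cost of an SDP depends heavily on its largest block, and several preprocessing methods use the support of $f$ to split the Gram matrix \cite{DX,PP,TSSOS}. Li and Xia \cite{LX} described such splittings by their notion of a block SOS support. They proved that the full support of degree $2k$ admits no proper splitting, and deduced that these methods apply only to a set of measure zero. Averkov \cite{Ave} proved that, for the full support, every SDP formulation has a block of order at least $\binom{n+k}{n}$.

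Both results use all $\binom{n+2k}{n}$ monomials, whereas preprocessing is meant for sparse input. One may therefore hope that few terms always allow small blocks. In one variable this is true: for $t$ terms, blocks of order $\lceil t/2\rceil$ suffice in every degree \cite{AS}.

In this paper we show that, from two variables on, having few terms guarantees no more than a constant saving. Let $n\ge2$ and $c_n=(320n)^{-n}/60$. Suppose that $P$ contains a cube of side $21n$, or that every line contains fewer than $c_n\nu(P)$ of its lattice points. We find a set $T\subseteq 2P$ of at most $4n+35$ exponents such that, for every support $U$ with $T\subseteq U\subseteq2P$, the least block order $w$ achievable by an exact SDP formulation of the SOS cone on $U$ satisfies
\[
c_n\,\nu(P)\le w\le\nu(P).
\]
So any support with such a Newton polytope is within $4n+35$ terms of one for which the plain Gram matrix is optimal up to a factor depending only on $n$. For supports of degree at most $2k$ we get the lower bound $\binom{n+k}{n}/(60\cdot33^n)$ for all $n\ge2$ and $k\ge1$. The lower bounds also apply to every SDP-representable cone of nonnegative polynomials on $U$ that contains the SOS ones.

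The paper is organized as follows. Section \ref{sec:def} introduces rational block SOS supports (Definition \ref{def:main}) and relates them to earlier work. Section \ref{sec:lift} shows that every SDP formulation yields such a support with blocks that are no larger (Theorem \ref{thm:lift}). Section \ref{sec:gadget} gives a bivariate polynomial whose squares must be long even with rational exponents (Theorem \ref{thm:gadget}). Section \ref{sec:few} embeds it in a prescribed Newton polytope and proves the main results (Theorems \ref{thm:main} and \ref{thm:degree}). Section \ref{sec:end} concludes.

\section{Rational Block SOS Supports}\label{sec:def}

\subsection{Notations}

We follow the notation of \cite{LX}, with $\N=\{0,1,\dots\}$ and $\x=(x_1,\dots,x_n)$. The support of $f$ is $S(f)$, and $\Lambda(k)=\{\alpha\in\N^n\mid\sum_i\alpha_i\le k\}$. For a space $E$ of functions, $\sum E^2$ is the set of finite sums of squares of its elements. For a finite set $Q\subset\Q^n$, $\R[\x]_Q$ is the span of the functions $\x^\alpha$, $\alpha\in Q$, on $\R_{>0}^n$. Norms of vectors and matrices are Euclidean, and cubes are axis-parallel. For finite $T\subset\N^n$, let
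\begin{align*}
\Sigma(T)&=\{f\in\textstyle\sum\R[\x]^2\mid S(f)\subseteq T\},\\
\Pos(T)&=\{f\in\R[\x]\mid S(f)\subseteq T,\ f\ge0\text{ on }\R^n_{>0}\}.
\end{align*}

A \emph{lift of type $(w_1,\dots,w_r)$} of a convex set $C$ is a representation
\[
C=\pi\bigl(\{y\in\R^d\mid M_1(y)\succeq0,\dots,M_r(y)\succeq0\}\bigr),
\]
where $\pi$ is affine and $M_i$ is an affine map to the symmetric $w_i\times w_i$ matrices. This is what we mean by an exact SDP formulation. Linear equations on $y$ can be eliminated, so they are also allowed. The \emph{semidefinite extension degree} $\sxdeg C$ \cite{Ave} is the least positive integer $w$ such that $C$ has a lift with all $w_i\le w$, and is $\infty$ if there is none. The Gram matrix method gives
\begin{equation}\label{eq:upper}
\sxdeg\Sigma(T)\le\nu(P)\qquad\text{if }T\subseteq2P\text{ and }\nu(P)\ge1 .
\end{equation}

\subsection{Main concept}

A \emph{block SOS support} of $T$ \cite[Definition 2]{LX} is a family of pairwise disjoint sets $Q_1,\dots,Q_r\subseteq\N^n$ such that every SOS polynomial with support $T$ lies in $\sum_i\sum\R[\x]_{Q_i}^2$. We allow the blocks to overlap and the exponents to be fractions.

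\begin{mydef}\label{def:main}
Let $T\subset\N^n$ be finite. A family of finite sets $Q_1,\dots,Q_r\subset\Q^n$ is a \emph{rational block SOS support} of $T$ if
\[
\Sigma(T)\subseteq\sum_{i=1}^r\sum\R[\x]_{Q_i}^2
\]
as functions on $\R^n_{>0}$. The \emph{block width} $\bw(T)$ is the least positive integer $w$ for which there is such a family with all $\#Q_i\le w$.
\end{mydef}

Clearly $T\subseteq U$ implies $\bw(T)\le\bw(U)$.

\begin{myexa}
The sets $\{0,1\}$, $\{0,2\}$, $\{\frac12\}$ form a rational block SOS support of $T=\{0,1,4\}$.
\end{myexa}
\begin{proof}
Let $f=a+bx+cx^4$ be SOS. If $b\ge0$, each term is a square on $\R_{>0}$. If $b<0$, then $f$ has its minimum at some $x_0>0$. With $y=x/x_0$ we get $f=f(x_0)+cx_0^4\bigl(2(1-y)^2+(1-y^2)^2\bigr)$.
\end{proof}

We need two standard facts. The second is a version of \cite[Theorem 17]{LX}.

\begin{mylem}\label{lem:basic}
\begin{enumerate}
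\item If $q_j\in\R[\x]_Q$ with $Q\subset\Q^n$ and $\sum_jq_j^2$ is a polynomial, then no $q_j$ contains a negative exponent.
\item If $E_1,\dots,E_r$ are finite-dimensional spaces of real functions on a set, then $\sum_i\sum E_i^2$ is closed under pointwise limits of sequences.
\end{enumerate}
\end{mylem}
\begin{proof}
(1) Let $e$ be the least exponent of $x_i$ in the $q_j$. The coefficient of $x_i^{2e}$ in $\sum_jq_j^2$ is a nonzero sum of squares, so $e\ge0$.

(2) Diagonalizing a Gram matrix writes each element of $\sum E_i^2$ with $\dim E_i$ squares. Along a convergent sequence, the functions being squared are bounded at every point. Finitely many point evaluations define a norm on $E_i$, so these functions converge in $E_i$ along a subsequence.
\end{proof}

\subsection{Related work}

The methods of \cite{DX,PP} produce block SOS supports \cite{LX}. The block width limits them, and it also limits methods that choose monomial blocks after reading the coefficients.

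\begin{mypro}\label{pro:block}
Let $T$ be the support of a nonzero SOS polynomial $f_0$. Every block SOS support of $T$ has a block with at least $\bw(T)$ elements. Moreover, there is $f\in\Sigma(T)$ such that every decomposition $f=\sum_jq_j^2$ has some $q_j$ with at least $\bw(T)$ terms.
\end{mypro}
\begin{proof}
Only exponents in the finite set $Q=\frac12\conv(T)\cap\N^n$ occur in the squares, so we may intersect all blocks with $Q$. For $f\in\Sigma(T)$ and small $\eta>0$, the polynomial $f+\eta f_0$ has support $T$. By Lemma \ref{lem:basic}(2), a block SOS support is therefore a rational one; this is the argument of \cite[Lemma 20]{LX}. If the second claim failed, the subsets of $Q$ with fewer than $\bw(T)$ elements would form a rational block SOS support.
\end{proof}

The closest earlier results on arbitrary lifts are the following.

\begin{mythm}[\cite{Ave}]
$\sxdeg\Sigma(\Lambda(2k))=\#\Lambda(k)$.
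\end{mythm}

\begin{mythm}[Remark 3.18 of \cite{AS}]\label{thm:AS}
If $n=1$ and $T\ne\emptyset$, then $\sxdeg\Sigma(T)\le\lceil\#T/2\rceil$.
\end{mythm}

\begin{mythm}[Theorem 3.15 of \cite{BKT}]\label{thm:BKT}
The cone of nonnegative polynomials with support in $T$ has a lift if and only if there is $d\ge1$ such that $f(x_1^d,\dots,x_n^d)$ is SOS for all of its elements $f$.
\end{mythm}

Averkov's proof, which extends that of Fawzi \cite{Faw}, uses a neighborliness criterion. That criterion never gives more than the dimension of the cone plus one, so it cannot give a growing bound when $\#T$ is bounded. The bounds of Lee, Raghavendra and Steurer \cite{LRS} concern the total size of a lift as the number of variables grows.

The link between lifts and rational exponents is due to Bodirsky, Kummer and Thom \cite{BKT}, who also use it to reprove Averkov's bound. Theorem \ref{thm:lift} below is a form of the necessity part of Theorem \ref{thm:BKT} that keeps track of each block. We prove it by a direct limit argument.

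\section{Every Lift Yields a Rational Block SOS Support}\label{sec:lift}

Let $G=\R_{>0}^n$, a group under coordinatewise multiplication. Let $u_j(\lambda)\in G$ have $j$th coordinate $\lambda$ and all other coordinates $1$. We use standard facts about semialgebraic maps \cite{vdD}: choices can be made semialgebraically, a semialgebraic function of one variable is piecewise continuous and monotone, and pointwise limits of semialgebraic families are semialgebraic.

\begin{mylem}\label{lem:eigen}
Let $E$ be a finite-dimensional space of semialgebraic maps $G\to\R^w$ that is invariant under $\varphi(\x)\mapsto\varphi(u\x)$ for all $u\in G$. Then $E$ has a basis of maps $c\,\x^\alpha$ with $c\in\R^w$ and $\alpha\in\Q^n$.
\end{mylem}
\begin{proof}
Let $\rho(u)$ be the action of $u$ on $E$. An element of $E$ is determined by its values at finitely many fixed points, so the matrix entries of $\rho(u)$ are semialgebraic in $u$. The homomorphism $\lambda\mapsto\rho(u_j(\lambda))$ is continuous somewhere, hence everywhere. It therefore equals $\exp(L_j\log\lambda)$ for some operator $L_j$.

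Consider a complex Jordan block of $L_j$ with eigenvalue $\theta$. The real and imaginary parts of $\lambda^\theta$ are semialgebraic, which forces $\theta\in\Q$. If the block had size at least two, $\lambda^\theta\log\lambda$ would be semialgebraic, which it is not. So the commuting operators $L_j$ have a common real eigenbasis with rational eigenvalues. Each basis vector satisfies $\varphi(u\x)=u^\alpha\varphi(\x)$ for some $\alpha\in\Q^n$, and hence $\varphi(u)=u^\alpha\varphi(1,\dots,1)$.
\end{proof}

\begin{mythm}\label{thm:lift}
Let $C$ be a convex set with $\Sigma(T)\subseteq C\subseteq\Pos(T)$. If $C$ has a lift of type $(w_1,\dots,w_r)$, then $T$ has a rational block SOS support with $\#Q_i\le w_i$ for all $i$. In particular, $\sxdeg C\ge\bw(T)$.
\end{mythm}
\begin{proof}
We begin with the factorization argument of \cite{GPT}; see also \cite[Section 2]{Sch}. Let $Y=\{y\mid M_i(y)\succeq0\text{ for all }i\}$. After restricting to its affine hull, $Y$ has an interior point $y_0$. The kernel of $M_i(y_0)$ lies in the kernel of every $M_i(y)$. Removing it does not increase $w_i$, so we may assume $M_i(y_0)\succ0$.

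For $\x\in G$, the affine function $y\mapsto\pi(y)(\x)$ has minimum $0$ on $Y$, because $0\in C\subseteq\Pos(T)$. By SDP duality there are $B_i(\x)\succeq0$ with $\pi(y)(\x)=\sum_i\langle M_i(y),B_i(\x)\rangle$ for all $y$. For $f\in\Sigma(T)$ choose $y(f)\in Y$ with $\pi(y(f))=f$. Make both choices semialgebraically and put
\[
H_i(f,\x)=M_i(y(f))^{1/2}B_i(\x)^{1/2}.
\]
These semialgebraic maps have two properties:
\begin{enumerate}
\item[(a)] $f(\x)=\sum_i\|H_i(f,\x)\|^2$ for all $f\in\Sigma(T)$ and $\x\in G$;
\item[(b)] the rows of the $H_i(f,\cdot)$, $f\in\Sigma(T)$, viewed as maps $G\to\R^{w_i}$, span a space $E_i$ of dimension at most $w_i$.
\end{enumerate}
Property (b) holds because these rows are linear combinations of the rows of $B_i(\cdot)^{1/2}$.

Write $f^u(\x)=f(u\x)$, so that $f\mapsto f^u$ preserves $\Sigma(T)$. Fix $j$ and define
\[
H_i'(f,\x)=\lim_{\lambda\to\infty}H_i\bigl(f^{u_j(\lambda)},\,u_j(\lambda)^{-1}\x\bigr).
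\]
The entries on the right are semialgebraic in $\lambda$ and bounded by $\sqrt{f(\x)}$, so the limit exists. The maps $H_i'$ are semialgebraic and satisfy (a). Property (b) says that all minors of order $w_i+1$ vanish in the infinite matrix with entry $H_i(f,\x)_{pq}$ in row $(f,p)$ and column $(\x,q)$. This holds for each $\lambda$ and passes to the limit.

By construction $H_i'(f^u,u^{-1}\x)=H_i'(f,\x)$ for every $u=u_j(\mu)$. As $G$ is commutative, any such invariance of $H_i$ is inherited by $H_i'$. Carrying out this step for $j=1,\dots,n$ in turn, we obtain maps that satisfy (a), (b) and
\[
H_i(f,u\x)=H_i(f^u,\x)\qquad\text{for all }u\in G.
\]
Now Lemma \ref{lem:eigen} applies to $E_i$. Let $Q_i$ be the set of exponents in the basis it provides. Then $\#Q_i\le w_i$, every entry of $H_i(f,\cdot)$ lies in $\R[\x]_{Q_i}$, and (a) completes the proof.
\end{proof}

\section{A Perturbed Motzkin Polynomial Needs Long Squares}\label{sec:gadget}

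An \emph{exponential sum with $w$ terms} is a function $\sum_{j=1}^wc_je^{\lambda_j\tau}$ with real $c_j,\lambda_j$. Borwein and Erd\'elyi \cite{BE} proved that such a function satisfies $|g'(0)|\le(2w-1)\max_{[-1,1]}|g|$. We need this for vectors whose coordinates have unrelated exponents, and also after division by $\tau$. We follow their idea of comparing odd parts with Chebyshev polynomials. The point of the next lemma is that its nodes and weights do not depend on the exponents.

For odd $D$, let $W_D$ be the odd polynomial of degree $D$ with $W_D(\sin\theta)=\sin D\theta$.

\begin{mylem}\label{lem:nodes}
For each $w\ge1$ there are $\tau_1,\dots,\tau_w\in(0,1]$ and $\beta_1,\dots,\beta_w>0$ with $\sum_i\beta_i=2w-1$ such that the following holds. Let $\kappa(\tau)=\sum_{l\ge0}\kappa_l\tau^{2l+1}$ be entire with all $\kappa_l>0$, and let $0<\lambda_1<\dots<\lambda_w$. Then every $g$ in the span of $\kappa(\lambda_1\tau),\dots,\kappa(\lambda_w\tau)$ satisfies
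\[
|g'(0)|\le\sum_{i=1}^w\beta_i|g(\tau_i)|.
\]
\end{mylem}
\begin{proof}
Put
\[
\tau_i=\sin\frac{(2i-1)\pi}{4w-2},\qquad
\ell_i(\tau)=\frac{\tau}{\tau_i}\prod_{j\ne i}\frac{\tau^2-\tau_j^2}{\tau_i^2-\tau_j^2},\qquad
\beta_i=(-1)^{i-1}\ell_i'(0)>0.
\]
Since $W_{2w-1}(\tau_i)=(-1)^{i-1}$, we have $W_{2w-1}=\sum_i(-1)^{i-1}\ell_i$. Differentiating at $0$ gives $\sum_i\beta_i=2w-1$.

For distinct positive $\sigma_1,\dots,\sigma_w$, the Cauchy--Binet formula gives
\[
\Delta(\sigma):=\det\bigl(\kappa(\lambda_j\sigma_i)\bigr)_{i,j}
=\sum_{l_1<\dots<l_w}\kappa_{l_1}\cdots\kappa_{l_w}
\det\bigl(\lambda_j^{2l_h+1}\bigr)_{j,h}\det\bigl(\sigma_i^{2l_h+1}\bigr)_{i,h}.
\]
Let $V(\sigma)=\prod_i\sigma_i\prod_{i<j}(\sigma_j^2-\sigma_i^2)$. The last determinant is $V(\sigma)$ times a Schur polynomial in $\sigma_1^2,\dots,\sigma_w^2$, and Schur polynomials are nonzero with nonnegative coefficients \cite[Chapter 7]{Sta}. For the same reason the determinants in $\lambda$ are positive. Hence $\Psi=\Delta/V$ is positive and nondecreasing in each variable. By Cramer's rule, for $0<\tau<\tau_1$,
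\[
g(\tau)=\sum_{i=1}^wg(\tau_i)\,\ell_i(\tau)\,
\frac{\Psi(\tau_1,\dots,\tau_{i-1},\tau,\tau_{i+1},\dots,\tau_w)}{\Psi(\tau_1,\dots,\tau_w)}.
\]
Each quotient lies in $(0,1]$, so $|g(\tau)|\le\sum_i|g(\tau_i)|\,|\ell_i(\tau)|$. Divide by $\tau$ and let $\tau\to0$.
\end{proof}

\begin{mylem}\label{lem:bern}
Suppose each coordinate of $g:\R\to\R^d$ is an exponential sum with at most $w$ terms. Let $v=g$, or let $g(0)=0$ and $v(\tau)=g(\tau)/\tau$. In both cases
\[
\|v'(0)\|\le(2w-1)\max_{|\tau|\le1}\|v(\tau)\|.
\]
\end{mylem}
\begin{proof}
Let $v_o(\tau)=\frac12(v(\tau)-v(-\tau))$, and consider a coordinate $\sum_jc_je^{\lambda_j\tau}$ of $g$. In the first case the corresponding coordinate of $v_o$ is $\sum_jc_j\sinh\lambda_j\tau$. In the second case $\sum_jc_j=0$, so it is $\sum_jc_j(\cosh\lambda_j\tau-1)/\tau$. Thus Lemma \ref{lem:nodes} applies to each coordinate of $v_o$, with $\kappa(\tau)=\sinh\tau$ or $\kappa(\tau)=(\cosh\tau-1)/\tau$. Here we use the distinct nonzero $|\lambda_j|$ and add further positive numbers if there are fewer than $w$. The nodes and weights are the same for all coordinates. So the triangle inequality gives $\|v'(0)\|=\|v_o'(0)\|\le\sum_i\beta_i\|v_o(\tau_i)\|$, and the claim follows.
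\end{proof}

Let $D\ge5$ with $D\equiv1\pmod4$, and put $c=D/7$. Define
\begin{gather*}
a(t)=1+(t/3)^{2D},\qquad b(t)=2c^3(t-1)^4-2c(t-1)^2,\\
F_D(t,s)=a(t)+b(t)s^2+(t-1)^2s^4.
\end{gather*}
Apart from $(t/3)^{2D}$, this has the four monomials of Motzkin's polynomial in $t-1$ and $s$. Adding high powers to obtain a sum of squares is an idea of Lasserre and Netzer \cite{LN}, and bounding certificates from below by inequalities of approximation theory goes back to Stengle \cite{Ste}. The shift to $t=1$ is what keeps fractional powers of $t$ from helping.

\begin{mylem}\label{lem:sos}
There are $R,A_0,B_0,A_1,B_1\in\R[t]$ of degree at most $D$ with
\[
F_D=\bigl((t-1)s^2-R\bigr)^2+A_0^2+B_0^2+s^2(A_1^2+B_1^2).
\]
\end{mylem}
\begin{proof}
Put $y=(t-1)/7$ and $R=W_D(y)$. The polynomials $a-R^2$ and $b+2(t-1)R$ have degree at most $2D$. It suffices to show that they are nonnegative on $\R$, since each is then a sum of two squares. As $D\equiv1\pmod 4$, $W_D$ is the Chebyshev polynomial of the first kind. So $|W_D|\le1$ on $[-1,1]$, and $1\le W_D(y)\le(2y)^D$ for $y\ge1$.

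If $|y|\le1$, then $R^2\le1\le a$. If $|y|>1$, then $|t|>6$ and $2|y|\le2(|t|+1)/7\le|t|/3$. So again $R^2\le a$.

Next, $b+2(t-1)R=14y\,\bigl(W_D(y)-Dy+(Dy)^3\bigr)$. This is even in $y$ and positive for $y\ge1$. For $y=\sin\theta$ with $0\le\theta\le\pi/2$ we have $y\le\theta\le\pi y/2$, and therefore
\[
W_D(y)\ge D\theta-\frac{(D\theta)^3}{6}\ge Dy-\frac{\pi^3}{48}(Dy)^3\ge Dy-(Dy)^3.\qedhere
\]
\end{proof}

\begin{mythm}\label{thm:gadget}
Suppose $F_D=\sum_jq_j^2$ for $t>0$ and $s\in\R$, where each $q_j$ is a polynomial in $s$ and each of its coefficients is a linear combination of at most $w$ real powers of $t$. Then $w>D/56$.
\end{mythm}
\begin{proof}
Leading coefficients in $s$ cannot cancel, so each $q_j$ has degree at most $2$ in $s$. Put $t=e^\tau$ and write $(q_j)_j=g_0(\tau)+g_1(\tau)s+g_2(\tau)s^2$. Comparing coefficients gives
\[
\|g_0\|^2=a(e^\tau),\qquad \|g_2\|=|e^\tau-1|,\qquad 2\langle g_0,g_2\rangle+\|g_1\|^2=b(e^\tau).
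\]
Hence $g_2(0)=0$, and $v=g_2/\tau$ is analytic with $\|v(0)\|=1$. On $[-1,1]$ we have $\|g_0\|\le\sqrt2$ and $\|v\|\le e-1$.

Let $h=\langle g_0,v\rangle$. The third identity gives $\tau h(\tau)\le-c\tau^2+O(|\tau|^3)$ on both sides of $0$. So $h(0)=0$ and $h'(0)\le-c$. By Lemma \ref{lem:bern},
\[
\frac D7\le|h'(0)|\le\|g_0'(0)\|+\sqrt2\,\|v'(0)\|\le\sqrt2\,e\,(2w-1)<8w.\qedhere
\]
\end{proof}

\section{Few Terms Can Force Large Blocks}\label{sec:few}

The bound of Theorem \ref{thm:gadget} is only linear in the degree. To reach the number of lattice points, we spread the powers of $t$ over all $n$ variables by a Kronecker substitution. No variable is then left for $s$, so we recover $s$ as a magnified deviation from the Kronecker curve.

Let $n\ge2$, and let $m_1,\dots,m_n$ be positive integers with product $M>60$. Let $D$ be the largest integer below $M$ with $D\equiv1\pmod4$, so that $D\ge M-4$. Put $\omega_i=m_1\cdots m_{i-1}$, with $\omega_1=1$, and
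\[
\gamma(t)=(t^{\omega_1},\dots,t^{\omega_n}),\qquad z_i=x_i^{m_i}-x_{i+1}\quad(1\le i<n).
\]
The $z_i$ vanish on $\gamma$. The \emph{weight} of $\x^\alpha$ is $\sum_i\alpha_i/m_i$, and $\wt(p)$ is the largest weight of a monomial of $p$. Each integer $0\le j<M$ is uniquely of the form $\langle\omega,\alpha\rangle$ with $0\le\alpha_i<m_i$. For $A\in\R[t]$ of degree less than $M$, replacing each $t^j$ by this $\x^\alpha$ gives a polynomial $\tilde A$ with $\tilde A(\gamma(t))=A(t)$ and $\wt(\tilde A)\le n$.

\begin{mylem}\label{lem:div}
If $p\in\R[\x]$ vanishes on $\gamma$ and $\wt(p)\le2n$, then $p=\sum_{i<n}z_ih_i$ with $\wt(h_i)\le2n$.
\end{mylem}
\begin{proof}
Apply $x_i^{m_i}\x^\beta=z_i\x^\beta+x_{i+1}\x^\beta$ repeatedly for $i<n$. The new monomial is lexicographically smaller and its weight is no larger. So the process ends, with quotients of weight at most $2n$. In the remainder, $\alpha_i<m_i$ for all $i<n$. Distinct monomials of this kind restrict to distinct powers of $t$ on $\gamma$, so the remainder is zero.
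\end{proof}

For SOS polynomials $g,h$, write $g\lesssim h$ if $Lh-g$ is SOS for some constant $L>0$. This relation is transitive and is compatible with sums and products. Also $(g_1+\dots+g_l)^2\lesssim g_1^2+\dots+g_l^2$ for all polynomials $g_i$.

\begin{mylem}\label{lem:dom}
If $\wt(h)\le4n$, then $h^2\lesssim1+\sum_{i=1}^nx_i^{10nm_i}$.
\end{mylem}
\begin{proof}
It suffices to treat $h=\x^\alpha$. Put $y_0=1$, $y_i=x_i^{m_i}$ and $e_i=\lceil\alpha_i/m_i\rceil$, so that $\sum_ie_i\le5n$. The univariate polynomial $(1+y_i^2)^{e_i}-x_i^{2\alpha_i}$ is nonnegative, hence SOS. Therefore
\[
\x^{2\alpha}\lesssim\prod_{i=1}^n(1+y_i^2)^{e_i}\lesssim\Bigl(\sum_{i=0}^ny_i^2\Bigr)^{5n}\lesssim\sum_{i=0}^ny_i^{10n}.
\]
The last step follows by induction from the identity
\[
(n+1)\sum_iy_i^{2l+2}-\Bigl(\sum_iy_i^2\Bigr)\Bigl(\sum_iy_i^{2l}\Bigr)=\sum_{i<j}(y_i^2-y_j^2)(y_i^{2l}-y_j^{2l}),
\]
in which each term on the right is $(y_i^2-y_j^2)^2$ times a sum of squares of monomials.
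\end{proof}

Let $\x^\mu$ be the monomial that replaces $t^D$. With $s$ as a new variable, define
\begin{align*}
\Phi(\x,s)&=1+3^{-2D}\x^{2\mu}+b(x_1)s^2+(x_1-1)^2s^4,\\
\Theta(\x,s)&=1+s^8+\sum_{i=1}^nx_i^{10nm_i}.
\end{align*}
Note that $\Phi(\gamma(t),s)=F_D(t,s)$.

\begin{mylem}\label{lem:penalty}
For every $\delta>0$ there is $K>0$ such that $\Phi_\delta=\Phi+\delta\Theta+K\sum_{i<n}z_i^2$ is SOS in $\R[\x,s]$.
\end{mylem}
\begin{proof}
With the polynomials of Lemma \ref{lem:sos}, let
\[
\sigma=\bigl((x_1-1)s^2-\tilde R\bigr)^2+\tilde A_0^2+\tilde B_0^2+s^2(\tilde A_1^2+\tilde B_1^2).
\]
The terms in $s^4$ agree, so $\Phi-\sigma=p_0+s^2p_1$ with $p_0,p_1\in\R[\x]$. Both vanish on $\gamma$ and have weight at most $\max\{2n,n+1,4\}=2n$. By Lemma \ref{lem:div},
\[
\Phi-\sigma=\sum_{i<n}z_ih_i,\qquad h_i=h_{0i}+s^2h_{1i},\qquad\wt(h_{0i}),\ \wt(h_{1i})\le2n.
\]
Lemma \ref{lem:dom}, applied to $h_{0i}$ and $h_{1i}^2$, gives $h_i^2\lesssim h_{0i}^2+s^8+h_{1i}^4\lesssim\Theta$. Choose $L>0$ such that $L\Theta-\sum_ih_i^2$ is SOS, and put $\eta=\delta/L$ and $K=1/(4\eta)$. Then
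\[
\Phi_\delta=\sigma+\eta\Bigl(L\Theta-\sum_ih_i^2\Bigr)+\eta\sum_i\Bigl(h_i+\frac{z_i}{2\eta}\Bigr)^2.\qedhere
\]
\end{proof}

\begin{mythm}\label{thm:radix}
Let $n\ge2$ and let $m_1,\dots,m_n$ be any positive integers. There is a set $T\subset\N^n$ with $\#T\le4n+35$ such that $\sum_i\alpha_i/m_i\le10n$ for all $\alpha\in T$ and
\[
\bw(T)\ge m_1\cdots m_n/60.
\]
\end{mythm}
\begin{proof}
If $M=m_1\cdots m_n\le60$, take $T=\{0\}$. Otherwise let $T$ be the union of the supports of
\begin{gather*}
1,\qquad\x^{2\mu},\qquad x_1^jz_1^2\ \ (0\le j\le4),\qquad x_1^jz_1^4\ \ (0\le j\le2),\qquad z_1^8,\\
x_i^{10nm_i}\ \ (1\le i\le n),\qquad z_i^2\ \ (2\le i<n).
\end{gather*}
All weights are at most $10n$, and $\#T\le2+15+15+9+n+3(n-2)=4n+35$. By Lemma \ref{lem:penalty},
\[
f_{\delta,\varepsilon}(\x):=\Phi_\delta(\x,z_1/\varepsilon)\in\Sigma(T)\qquad\text{for all }\delta,\varepsilon>0.
\]
The constant $K$ in $\Phi_\delta$ does not depend on $\varepsilon$.

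Let $Q_1,\dots,Q_r$ be a rational block SOS support of $T$ with all $\#Q_i\le w$. By Lemma \ref{lem:basic}(1), we may discard all exponent vectors with a negative entry. Let $p$ be a common denominator of the remaining entries. For $t>0$ substitute
\[
x_i=t^{\omega_i}\quad(i\ne2),\qquad x_2=t^{m_1}y^p,\qquad\text{where }y=1-\frac{\varepsilon s}{p\,t^{m_1}}.
\]
When $y>0$, this turns $\x^\alpha$ into $t^{\langle\omega,\alpha\rangle}y^{p\alpha_2}$. So it maps $\R[\x]_{Q_i}$ into the finite-dimensional space
\[
E_i=\operatorname{span}\bigl\{t^{\langle\omega,\alpha\rangle-lm_1}s^l\ \big|\ \alpha\in Q_i,\ l\in\N,\ l\le p\alpha_2\bigr\},
\]
which depends on neither $\delta$ nor $\varepsilon$. Hence the image of $f_{\delta,\varepsilon}$ agrees with an element of $\sum_i\sum E_i^2$ where $y>0$. Both are polynomials in $s$, so they agree for all $t>0$ and $s\in\R$.

Fix $\delta$ and let $\varepsilon\to0$. For each $(t,s)$ we have $\x\to\gamma(t)$ and $z_1/\varepsilon=t^{m_1}(1-y^p)/\varepsilon\to s$. So the image of $f_{\delta,\varepsilon}$ tends pointwise to $F_D(t,s)+\delta\,\Theta(\gamma(t),s)$. Now let $\delta\to0$. Two applications of Lemma \ref{lem:basic}(2) give $F_D\in\sum_i\sum E_i^2$.

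In an element of $E_i$, the coefficient of each $s^l$ involves at most $w$ powers of $t$. Theorem \ref{thm:gadget} now gives $w>D/56\ge(M-4)/56\ge M/60$.
\end{proof}

It remains to fit this support into a given polytope. Recall that $c_n=(320n)^{-n}/60$.

\begin{mydef}\label{def:thick}
A polytope $P\subset\R_{\ge0}^n$, $n\ge2$, is \emph{thick} if at least one of the following holds:
\begin{enumerate}
\item[(i)] every line contains fewer than $c_n\nu(P)$ lattice points of $P$;
\item[(ii)] $P$ contains a cube of side $21n$.
\end{enumerate}
\end{mydef}

For example, if $P_0\subset\R^n_{\ge0}$ is a lattice polytope of dimension at least two, then $kP_0$ satisfies (i) for all large integers $k$.

We use the following theorem of Henk \cite{Henk}. If $B$ is a $d$-dimensional convex body symmetric about $0$, with successive minima $\lambda_1\le\dots\le\lambda_d$ with respect to a lattice of rank $d$ in its span, then $B$ contains at most $2^{d-1}\prod_i\lfloor2/\lambda_i+1\rfloor$ lattice points.

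\begin{mylem}\label{lem:lattice}
If $P$ is thick, then there are $\zeta\in P\cap\Z^n$, linearly independent $v_1,\dots,v_{n'}\in\Z^n$ with $n'\ge2$, and positive integers $m_1,\dots,m_{n'}$ such that $\zeta+5nm_iv_i\in P$ for all $i$ and
\[
m_1\cdots m_{n'}\ge(320n)^{-n}\nu(P).
\]
\end{mylem}
\begin{proof}
Write $\nu=\nu(P)$. Some residue class modulo $2\Z^n$ contains at least $2^{-n}\nu$ lattice points of $P$, and the midpoint of any two of them is a lattice point of $P$. So some $\zeta\in P\cap\Z^n$ is the midpoint of at least $4^{-n}\nu$ ordered pairs. This gives a lattice polytope $B=-B$ with $\zeta+B\subseteq P$ and $\nu(B)\ge4^{-n}\nu$.

If (ii) holds, we modify this choice. Let $\zeta_0$ be the center of the cube, and let $\zeta'\in\Z^n$ be obtained by rounding each coordinate of $(\zeta+\zeta_0)/2$ to a nearest integer. Put $B'=\frac12B+[-5n,5n]^n$. Since $21n/4\ge5n+\frac12$, convexity gives $\zeta'+B'\subseteq P$. Halving and rounding down maps $B\cap\Z^n$ into $B'\cap\Z^n$ and is at most $2^n$-to-one. Replace $(\zeta,B)$ by $(\zeta',B')$. In either case we now have $\nu(B)\ge8^{-n}\nu$.

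Let $\lambda_1\le\dots\le\lambda_d$ be the successive minima of $B$ with respect to the integer points of its span. Choose linearly independent integer vectors $v_i\in\lambda_iB$ and put $k_i=\lfloor1/\lambda_i\rfloor$. Then $\zeta+k_iv_i\in P$. Since $\lfloor2/\lambda_i+1\rfloor\le2(k_i+1)$, Henk's theorem gives
\begin{equation}\label{eq:henk}
\nu\le32^n\prod_{i=1}^d(k_i+1),
\end{equation}
which also holds when $d=0$.

Let $n'$ be the number of $i$ with $k_i\ge5n$. Under (ii), $n'=n\ge2$. Under (i), suppose $n'\le1$. By \eqref{eq:henk}, a line through $\zeta$ (in direction $v_1$, if $d\ge1$) contains at least $(160n)^{-n}\nu\ge c_n\nu$ lattice points of $P$, a contradiction. So $n'\ge2$.

Put $m_i=\lfloor k_i/(5n)\rfloor$ for $i\le n'$. Then $k_i+1\le10nm_i$ for $i\le n'$, and $k_i+1\le5n$ for $i>n'$. The claim follows from \eqref{eq:henk}.
\end{proof}

\begin{mythm}\label{thm:main}
Let $n\ge2$ and let $P\subset\R^n_{\ge0}$ be a thick polytope. There is a set $T\subseteq2P\cap\N^n$ with $\#T\le4n+35$ such that every $U$ with $T\subseteq U\subseteq2P\cap\N^n$ satisfies
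\[
c_n\,\nu(P)\le\bw(U)\le\sxdeg\Sigma(U)\le\nu(P).
\]
Moreover, $\sxdeg C\ge c_n\nu(P)$ for every convex set $C$ with $\Sigma(U)\subseteq C\subseteq\Pos(U)$.
\end{mythm}
\begin{proof}
Take $\zeta,v_i,m_i$ from Lemma \ref{lem:lattice}, and let $T'\subset\N^{n'}$ be given by Theorem \ref{thm:radix} for $m_1,\dots,m_{n'}$. Put
\[
T=\Bigl\{2\zeta+\sum_i\beta_iv_i\ \Big|\ \beta\in T'\Bigr\}.
\]
Then $\#T\le4n+35$. For $\beta\in T'$ we have $\sum_i\beta_i/(10nm_i)\le1$, so $\zeta+\frac12\sum_i\beta_iv_i$ is a convex combination of $\zeta$ and the points $\zeta+5nm_iv_i$. Thus $T\subseteq2P\cap\N^n$.

Let $g\in\Sigma(T')$. Then $f=\x^{2\zeta}g(\x^{v_1},\dots,\x^{v_{n'}})$ is a polynomial with support in $T$ and a sum of squares of Laurent polynomials. By Lemma \ref{lem:basic}(1), $f\in\Sigma(T)$. Choose a linear map $\psi:\Q^n\to\Q^{n'}$ sending $v_i$ to the $i$th unit vector. The substitution $\x^\alpha\mapsto\bar y^{\psi(\alpha)}$ turns $\x^{-2\zeta}f$ into $g(\bar y)$. So if $\{Q_i\}$ is a rational block SOS support of $T$, then $\{\psi(Q_i-\zeta)\}$ is one of $T'$. Therefore
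\[
\bw(U)\ge\bw(T)\ge\bw(T')\ge m_1\cdots m_{n'}/60\ge c_n\nu(P).
\]
The remaining inequalities are Theorem \ref{thm:lift} and \eqref{eq:upper}.
\end{proof}

For a bound on the total degree, no thickness assumption is needed and the constant is better.

\begin{mythm}\label{thm:degree}
For all $n\ge2$ and $k\ge1$ there is $T\subseteq\Lambda(2k)$ with $\#T\le4n+35$ such that every $U$ with $T\subseteq U\subseteq\Lambda(2k)$ satisfies
\[
\frac{\#\Lambda(k)}{60\cdot33^n}\le\bw(U)\le\sxdeg\Sigma(U)\le\#\Lambda(k).
\]
The lower bound also holds for $\sxdeg C$ whenever $C$ is convex and $\Sigma(U)\subseteq C\subseteq\Pos(U)$.
\end{mythm}
\begin{proof}
We have $\#\Lambda(k)=\binom{n+k}{n}\le(e(n+k)/n)^n$. If $k<5n$, this is less than $33^n$ and $T=\{0\}$ will do. Otherwise apply Theorem \ref{thm:radix} with all $m_i$ equal to $m=\lfloor k/(5n)\rfloor\ge k/(10n)$. Then $T\subseteq\Lambda(2k)$ and $\bw(T)\ge m^n/60$, while $\#\Lambda(k)\le(12em)^n\le33^nm^n$. Conclude by Theorem \ref{thm:lift} and \eqref{eq:upper}.
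\end{proof}

In the language of \cite{LX}, Theorem \ref{thm:main} has the following consequence.

\begin{mycor}
Let $f_0$ be an SOS polynomial with Newton polytope $2P$, where $P$ is thick. There is an SOS polynomial $f$ with the same Newton polytope, whose support consists of $S(f_0)$ and at most $4n+35$ further exponents, such that every block SOS support of $f$ has a block with at least $c_n\nu(P)$ elements.
\end{mycor}
\begin{proof}
Take $T$ from Theorem \ref{thm:main} and delete the exponents that occur in no element of $\Sigma(T)$. This changes neither $\Sigma(T)$ nor $\bw(T)$. A generic positive combination $f$ of $f_0$ and suitable finitely many elements of $\Sigma(T)$ has support $S(f_0)\cup T$. Now apply Proposition \ref{pro:block}.
\end{proof}

These results are best possible in three respects. First, by \eqref{eq:upper}, the lower bounds can be improved only by a factor depending on $n$. Second, the number of terms must grow linearly with $n$ to reach the order $k^n$. Indeed, if $T\subseteq\Lambda(2k)$ and $\#T\le n$, then $T$ lies in a hyperplane, and \eqref{eq:upper} gives $\sxdeg\Sigma(T)\le(k+1)^{n-1}$. Third, some thickness assumption is needed: by Theorem \ref{thm:AS}, the conclusion of Theorem \ref{thm:main} fails for a long segment on a coordinate axis.

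\section{Conclusion}\label{sec:end}

The lower bounds of Li and Xia and of Averkov concern the full support. We have shown that, for $n\ge2$ and at the price of a factor depending only on $n$, the full support can be replaced by $4n+35$ exponents. The same holds in every thick Newton polytope. So, in the worst case, term sparsity does not lower the order of growth of the largest block, whatever exact SDP formulation is used.

The bounds concern formulations that are valid for all coefficients on a support, and the proof uses polynomials whose coefficients differ greatly in size. They do not rule out large savings on typical inputs. We have not determined the best constant, and we do not claim that our supports admit no proper splitting at all. It remains open here whether supports of size bounded in terms of $n$ can force blocks of order $(1-o(1))\#\Lambda(k)$ as $k\to\infty$, and exactly which polytopes that are not thick behave as in the univariate case.

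\end{document}
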